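# A Branching Binary Mechanism for Private Continual Observation of Nonexpansive Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms for private continual counting assume that each new sum extends the previous one. A computation may instead return to an old state, continue several states side by side, or average them, and it may decide this as it goes. We study the private release of a general recurrence $y_t=x_t+\sum_{s<t}P_{ts}y_s$ with $\sum_s|P_{ts}|\le1$. The inputs $x_t$ are private, and the public coefficients of step $t$ are revealed only at step $t$. We show that every such recurrence of length $T$ can be released under $\rho$-zCDP with variance $O(\log^2(T)/\rho)$ and the same error distribution at every step. This is optimal even for plain counting. If the coefficients are known in advance, or if they form a matrix of spectral norm at most 1, we also attain the leading constant of the best factorization mechanism for counting. The main tool is a balanced decomposition of a growing tree in which *each* vertex is affected by only $O(\log T)$ rebalancing operations in its lifetime. The same tool solves the online house numbering problem with an optimal $O(\log T)$ relabelings per element.

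## 1 Introduction

Statistics about individuals are often published repeatedly while the data is still arriving. Differential privacy under continual observation (Dwork et al., 2010; Chan et al., 2011) limits what the whole sequence of publications reveals. Its basic problem is *continual counting*: release $y_t=x_t+y_{t-1}$ for $t=1,\dots,T$ while hiding each $x_t$. With gradients as inputs, this is also a central primitive in private learning (Kairouz et al., 2021). The binary mechanism solves it with variance $O(\log^2T)$, which is now known to be optimal.

That solution depends on knowing that step $t$ will build on step $t-1$. But a training run may be rolled back to a checkpoint, forked into competing runs, or replaced by an average of earlier models. Similarly, a versioned database may receive an update to any of its old versions. These situations are described by

$$y_t=x_t+\sum_{s<t}P_{ts}\,y_s,\qquad \sum_{s<t}|P_{ts}|\le 1. \tag{1}$$

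We call (1) a *nonexpansive recurrence*. In round $t$ the mechanism receives the private input $x_t$ and the public row $P_t$, and it must estimate $y_t$ immediately.

An important special case is a *branching stream*. Here each step either starts afresh or names one parent $p(t)<t$ and sets $y_t=x_t+y_{p(t)}$. The steps form a growing forest, and $y_t$ is the sum along the path from a root to $t$.

The obvious approaches fail already in this case. Starting a new counter at every fork can accumulate $\Omega(T)$ noise terms along one path. Continuing the binary mechanism along every branch can place one input in $\Omega(T)$ noisy sums.

### 1.1 Our contributions

We show that forking and averaging cost only a constant factor, even when they are unannounced.

**Theorem 1.1 (Branching Binary Mechanism).** *Let $\rho>0$ and $T>1$. There is a polynomial-time $\rho$-zCDP mechanism $\mathcal M$ that receives any nonexpansive recurrence online and satisfies*

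$$\mathcal M(t)-y_t\sim\mathcal N(0,V),\qquad V=O\!\left(\frac{\log^2T}{\rho}\right),$$

*with the same $V$ for all $1\le t\le T$. For branching streams, $O(T)$ noise samples and $O(T\log^2T)$ total time suffice, and there is also an $\varepsilon$-DP version with variance $O(\log^3(T)/\varepsilon^2)$.*

Privacy holds even when inputs and coefficients are chosen in response to earlier outputs. The error statements allow adaptive inputs, but assume that the coefficients do not depend on the noise. Both variance bounds match the lower bounds for plain counting, which apply to all mechanisms (Section 4).

In two broad cases we remove the constant factor as well.

**Theorem 1.2 (Optimal Leading Constant).** *Variance $\frac{1+o(1)}{2\pi^2\rho}\ln^2T$ is achievable under $\rho$-zCDP in each of the following cases:*

*(a) the recurrence is nonexpansive and $P$ is known in advance;*

*(b) $P$ is revealed online and has spectral norm at most 1.*

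No factorization mechanism does better for counting (Henzinger et al., 2023). So for factorization mechanisms that know $P$, counting is the hardest nonexpansive recurrence, up to lower-order terms. Case (b) includes every $P$ whose absolute row and column sums are at most 1, such as gossip averaging with doubly stochastic mixing matrices that vary over time.

*Table 1: Comparison of $\rho$-zCDP mechanisms.*

| Mechanism | Workload | Needed in advance? | $2\rho\cdot$ variance |
|---|---|---|---|
| Andersson and Pagh (2023) | counting | yes | $(\frac14+o(1))\log_2^2T$ |
| Henzinger et al. (2023) | counting | yes | $(\pi^{-2}+o(1))\ln^2T$ |
| Sealfon (2016), with Gaussian noise | branching | yes | $O(\log^2T)$ |
| Nikolov et al. (2026) | arbitrary | no | best offline factorization $\times$ polylog |
| **Theorem 1.1** | nonexpansive | **no** | $O(\log^2T)$ |
| **Theorem 1.2(a)** | nonexpansive | yes | $(\pi^{-2}+o(1))\ln^2T$ |
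| **Theorem 1.2(b)** | spectral norm $\le1$ | **no** | $(\pi^{-2}+o(1))\ln^2T$ |

**Sketch of technical ideas.** Andersson and Pagh (2023) analyze the binary mechanism through two numbers: how many noisy sums an output adds up, and how many noisy sums contain an input. They balance these by choosing good leaves in a fixed tree. A branching stream has no fixed tree, so the decomposition has to be repaired as the stream grows, and each repair measures old inputs again. The usual amortized analysis of balanced trees bounds this cost for the *average* input. Privacy depends on the *worst* input.

We therefore give each input a weight that is exponential in its current depth plus the number of repairs that have affected it, and we balance with respect to these weights. A frequently measured input becomes heavy and moves toward the top, where repairs are rare. Each repair lowers the total weight, even after paying for its own measurements. The total weight stays polynomial in $T$, so both numbers are $O(\log T)$ for every input and output. General recurrences then follow because they are averages of signed branching streams.

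**Limitations.** The constant in Theorem 1.1 is large, and we do not determine its best value. For recurrences that are not branching streams, the running time is a high-degree polynomial. We allow any earlier state to be extended, and our mechanisms use at least linear space.

### 1.2 Related work

Our mechanisms are factorization mechanisms (Li et al., 2015). For counting, the square-root factorization has the best leading constant in this class (Fichtenberger et al., 2023; Henzinger et al., 2023). Efficient alternatives include those of Andersson and Pagh (2023) and Dvijotham et al. (2024). Henzinger et al. (2024) treat decaying sums with a fixed decay function. Bairaktari et al. (2026) and Harrison and Leeman (2026) prove that the binary mechanism is asymptotically optimal.

Sealfon (2016) releases path sums in a *known* tree by centroid decomposition, and Proposition 3.1 below is his construction. Ghazi et al. (2023) study subtree sums in a known tree. Nikolov et al. (2026) study online factorization of arbitrary matrices and lose polylogarithmic factors against the offline optimum. We are not aware of an earlier $O(\log^2T)$ variance bound for trees revealed online.

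Several of our ingredients have precedents. Thin search trees are a rooted version of the Steiner-closed trees of Berendsohn and Kozma (2022). Exponential potentials are standard in online load balancing (Aspnes et al., 1997), and Lemma 3.4 uses a potential in the style of Sleator and Tarjan (1985). Representing an average by a random parent is classical; see, for example, Kempe et al. (2003). The new step is to feed the history of rebalancing back into the weights being balanced.

## 2 Preliminaries

**Notation.** We write $\log$ for $\log_2$. Recurrence (1) says that $y=Gx$ with $G=(I-P)^{-1}$. Row $G_t$ is determined by $P_1,\dots,P_t$. Running times count arithmetic operations and noise samples at unit cost.

**Rooted trees.** Let $F$ be a rooted tree. A vertex counts as its own ancestor, and $\operatorname{lca}$ denotes the lowest common ancestor. The *top* of a connected vertex set $C$ is its vertex closest to the root. An *exit* of $C$ is a vertex outside $C$ whose parent is in $C$. The only neighbors of $C$ are its exits and the parent of its top.

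### 2.1 Differential privacy

Neighboring streams differ in one input $x_j$, by at most 1. A mechanism is $\rho$-zCDP (Bun and Steinke, 2016) if its output distributions on neighboring streams have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. It is $\varepsilon$-DP if their likelihood ratio is at most $e^\varepsilon$.

In the adaptive version, an adversary chooses $(x_t,P_t)$ after seeing the earlier outputs. In one round $j$ it supplies two candidate inputs at distance at most 1, and we compare its views in the two resulting experiments.

### 2.2 Online factorization mechanisms

**Definition 2.1.** A factorization $G=LR$ has *cost* $(a,b)$ if the rows of $L$ have squared Euclidean norm at most $a$ and the columns of $R$ have squared Euclidean norm at most $b$.

An *online factorization* is a deterministic algorithm that, on receiving $P_t$, appends to $R$ some rows supported on $\{1,\dots,t\}$. It then outputs $L_t$ with $L_tR=G_t$, using only the rows created so far. Its cost bound must hold for every admissible $P$.

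**Lemma 2.2.** *An online factorization of cost $(a,b)$ gives an adaptively $\rho$-zCDP mechanism with error $\mathcal N(0,ab/2\rho)$ at every step. If $L$ and $R$ are 0/1 matrices, it also gives an adaptively $\varepsilon$-DP mechanism with variance at most $2ab^2/\varepsilon^2$.*

*Proof.* For each new row $R_i$, compute the measurement $m_i=R_ix+z_i$ with a fresh $z_i\sim\mathcal N(0,b/2\rho)$. Then $L_tm=y_t+L_tz$. Add independent Gaussian noise to bring the variance up to $ab/2\rho$.

For privacy we use the Rényi filter argument of Feldman and Zrnic (2021). Reveal all measurements and all padding noise. Given the transcript so far, the two possible means of $m_i$ differ by at most $|R_{ij}|$, which is zero before round $j$. The conditional likelihood ratio $\Lambda_i$ of $m_i$ therefore satisfies

$$\mathbb E[\Lambda_i^\alpha\mid\text{past}]\le\exp\!\big(\alpha(\alpha-1)\rho R_{ij}^2/b\big).$$

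So $\prod_i\Lambda_i^\alpha\exp(-\alpha(\alpha-1)\rho R_{ij}^2/b)$ is a supermartingale. Since $\sum_iR_{ij}^2\le b$ always holds, $D_\alpha\le\alpha\rho$.

In the 0/1 case, use Laplace noise of scale $b/\varepsilon$. Then $\prod_i\Lambda_i\le\exp(\varepsilon\sum_iR_{ij}/b)\le e^\varepsilon$. ∎

The Gaussian argument applies unchanged to inputs in $\mathbb R^d$, with neighbors at Euclidean distance at most 1 and independent noise in each coordinate.

## 3 Our mechanism

We begin with branching streams. The trees of the forest are handled separately, so fix one growing tree $F$.

### 3.1 Path sums from search trees

A *search tree* $S$ on $F$ is obtained by choosing a vertex as root, deleting it, and recursing on each remaining component. The words *parent* and *ancestor* will refer to $F$, while *above*, *below* and *depth* will refer to $S$.

Let $C(v)$ consist of $v$ and all vertices below it. This set is connected in $F$. The *segment* $\sigma(v)$ is the path in $F$ from the top of $C(v)$ to $v$, including both ends. Let $d(v)$ be the depth of $v$, where the root of $S$ has depth 0.

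**Proposition 3.1.** *The path from the root of $F$ to $t$ is a disjoint union of at most $d(t)+1$ segments.*

*Proof.* Descend $S$ toward $t$. At a vertex $u$, it remains to cover the path from the top of $C(u)$ to $t$. If $u$ is on this path, take $\sigma(u)$. Otherwise take nothing. In both cases, what remains is either empty or the path to $t$ from the top of its component in $C(u)\setminus\{u\}$. ∎

The rows of $R$ will be the indicator vectors of all segments ever used. We must keep $S$ shallow while placing each vertex in few segments.

To make local repairs possible, we keep $S$ *thin*, meaning that every $C(v)$ has at most one exit.

**Lemma 3.2 (Lifting).** *Let $S$ be thin and let $g$ be 8 levels below $u$. Let $X$ be the set of the 8 vertices of $C(u)$ that are above $g$. The subtree at $u$ can be replaced by a thin search tree on $C(u)$ such that:*

1. *the subtrees hanging off $X$ are kept intact;*
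2. *within $C(u)$, only vertices of $X$ lie above these subtrees or above a vertex of $X$;*
3. *at most 3 vertices of $X$ lie above $g$.*

*Proof.* The vertex sets of the hanging subtrees are the components of $C(u)\setminus X$. Let $X^+$ be $X$ together with the exit of $C(u)$, if there is one.

The set $X^+$ is closed under $\operatorname{lca}$. To see this, suppose $p,q\in X^+$ and $c=\operatorname{lca}(p,q)\notin X^+$. Then $c$ lies in a hanging subtree. The paths from $c$ to $p$ and to $q$ leave its vertex set through different exits, which contradicts thinness.

We now build the new tree from the top. Given a set $C$, initially $C(u)$, we delete a vertex of $X\cap C$ and recurse on the components. A component disjoint from $X$ keeps its old search tree. All exits of the sets that arise lie in $X^+$.

Suppose $C$ has at most one exit. Call $c\in X\cap C$ *safe* if $C$ has no exit or $c$ is an ancestor of its exit. After deleting a safe $c$, the component containing the top of $C$, if there is one, has the single exit $c$. The other components can only inherit the exit of $C$. Thus safe deletions preserve thinness.

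Any prescribed $p\in X\cap C$ can be deleted within two safe steps. This is immediate if $C$ has no exit. If $C$ has exit $f$, let $c=\operatorname{lca}(p,f)$. The set $C\cup\{f\}$ is connected and $C$ contains no descendant of $f$, so $c\in C$. By closure, $c\in X$, and so $c$ is safe. If $c\ne p$, deleting $c$ leaves $p$ in a component without an exit, where $p$ is safe. In particular, the recursion can always be completed safely.

For the third property, first delete the parent of the top of $C(g)$ if it lies in $C(u)$, in which case it belongs to $X$. After at most two steps, the current set $C\supseteq C(g)$ has the same top as $C(g)$. If $C\ne C(g)$, then $C$ contains the exit $q$ of $C(g)$, and $q\in X$. The path from the top to any exit of $C$ passes through $q$, so $q$ is safe. Deleting it isolates $C(g)$. ∎

We call this operation a *lift at $u$*. It decreases depths in $C(g)$ by at least 5, and increases other depths in $C(u)$ by at most 7. Only the 8 vertices of $X$ can receive new segments.

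### 3.2 A branching binary mechanism

Let $\ell(v)$ count the lifts so far whose set $C(u)$ contained $v$. Define

$$\varphi(v)=2^{(d(v)+\ell(v))/4},\qquad \Phi(v)=\sum_{z\in C(v)}\varphi(z),$$

and let $\Phi$ be the sum of $\varphi$ over all vertices. Call $S$ *balanced* if $\Phi(g)\le\frac{15}{16}\Phi(u)$ whenever $g$ is 8 levels below $u$.

> **Algorithm 1: Processing step $t$ with parent $p$**
>
> 1. Attach $t$ to $S$ as a leaf directly below $p$, and set $\ell(t)=0$. Append the segment $\{t\}$ to $R$.
> 2. While some $g$ is 8 levels below some $u$ and $\Phi(g)>\frac{15}{16}\Phi(u)$: increment $\ell$ on $C(u)$, apply Lemma 3.2, and append the new segments of the vertices of $X$ to $R$.
> 3. Output the row $L_t$ given by Proposition 3.1.

A step without a parent starts a one-vertex search tree and appends $\{t\}$.

Line 1 adds $t$ to exactly those sets $C(v)$ that contain $p$. This changes no top and creates no exit. Hence $S$ remains a thin search tree, and the existing segments remain valid.

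**Depth and sensitivity.** The next lemma bounds both quantities at once.

**Lemma 3.3.** *The loop in Algorithm 1 terminates. Whenever $F$ has $n$ vertices, $\Phi\le n^{24}$. Consequently $d(v)+\ell(v)\le96\log n$ for every $v$.*

*Proof.* Consider a lift at $u$. On $C(g)$, the quantity $d+\ell$ drops by at least 4. On the rest of $C(u)$ it grows by at most 8. The new total weight of $C(u)$ is therefore at most

$$\tfrac12\Phi(g)+4\big(\Phi(u)-\Phi(g)\big)\le\tfrac12\Phi(u)+\tfrac14\Phi(u)=\tfrac34\Phi(u). \tag{2}$$

Other weights do not change, so lifts decrease $\Phi$. Each lift increases $\sum_v\ell(v)$, while $\ell(v)\le4\log\Phi$ for every $v$. Hence the loop terminates, and it leaves $S$ balanced.

Next consider inserting a leaf below $p$ in a balanced tree. Let $q=\lfloor d(p)/8\rfloor$. The new leaf has weight at most $4^{q+1}$. Applying balance $q$ times and using $(16/15)^{23}>4$ gives

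$$\Phi\ \ge\ (16/15)^q\,\Phi(p)\ \ge\ (16/15)^q\,4^q\ \ge\ 4^{24q/23}.$$

The new total weight is thus at most $\Phi+4\Phi^{23/24}\le(\Phi^{1/24}+1)^{24}$. Since $\Phi=1$ when $n=1$, induction gives $\Phi\le n^{24}$. Finally, $\varphi(v)\le\Phi$. ∎

**Constant average number of noise samples.**

**Lemma 3.4.** *The first $n$ insertions cause at most $55n$ lifts.*

*Proof.* Let $\Psi=\sum_v\log(\Phi(v)/\varphi(v))$. This is nonnegative and initially zero.

A leaf inserted below $p$ has weight at most $2^{1/4}\Phi(p)$. By balance, the insertion increases $\Psi$ by at most

$$\sum_{i\ge0}\log\!\Big(1+2^{1/4}(15/16)^{\lfloor i/8\rfloor}\Big)\le\frac{2^{1/4}\cdot128}{\ln2}<220.$$

Now consider a lift at $u$. Weights within each hanging subtree are scaled by a common factor, so the terms of its vertices do not change. The terms of vertices outside $C(u)$ do not increase, by (2).

Each $v\in X$ had $\Phi(v)>\frac{15}{16}\Phi(u)$ before the lift, so by (2) none of these values increases. At least 5 vertices of $X$ are no longer above $g$. Their new sets avoid $C(g)$, and so have weight at most $\frac14\Phi(u)$. Thus $\sum_{v\in X}\log\Phi(v)$ falls by at least $5\log(15/4)>9$.

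The depths of the vertices of $X$ fall by at most $0+1+\dots+7=28$ in total, and their counters $\ell$ rise by 8 in total. So $\sum_{v\in X}\log\varphi(v)$ falls by at most 5. Altogether, each lift decreases $\Psi$ by at least 4. ∎

A vertex $v$ belongs to at most $1+8\ell(v)$ rows of $R$. Combining this with Proposition 3.1 and Lemmas 3.3 and 3.4 gives the following.

**Theorem 3.5.** *Branching streams have an online 0/1 factorization of cost $(1+96\log T,\ 1+768\log T)$ in which $R$ has $O(T)$ rows.*

### 3.3 From branching to averaging

**Lemma 3.6.** *Suppose all branching streams of length $T$ have factorizations of cost $(a,b)$. Then all nonexpansive recurrences of length $T$ have factorizations of cost $(a+1,b+1)$. The reduction is deterministic, takes polynomial time, and preserves the property of being online.*

*Proof.* A *signed* branching stream has workload rows $A_t=e_t$ or $A_t=e_t\pm A_{p(t)}$, where $e_t$ is the $t$th unit vector. Let $D$ be diagonal, with $D_{tt}$ the product of the signs on the path to $t$. If $LR$ factors the unsigned workload, then $A=(DL)(RD)$. Signs therefore affect neither the cost nor the online property.

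We maintain $K=T^2$ signed branching streams $A^1,\dots,A^K$ so that the residual

$$\Delta_t=G_t-\frac1K\sum_{k=1}^KA^k_t$$

satisfies $\|\Delta_t\|^2\le t/T$.

Suppose this holds before round $t$. Imagine that each stream independently picks parent $s$ with probability $|P_{ts}|$, using the sign of $P_{ts}$. With the remaining probability it picks no parent. Since $G_t=e_t+\sum_sP_{ts}G_s$, we have

$$\mathbb E\Delta_t=\sum_{s<t}P_{ts}\Delta_s.$$

By nonexpansiveness, $\|\mathbb E\Delta_t\|^2\le(t-1)/T$. The vectors $A_t^k$ are independent and have squared norm at most $T$, so

$$\mathbb E\|\Delta_t\|^2\le\frac{t-1}{T}+\frac TK=\frac tT.$$

Fix the $K$ choices one at a time without increasing the conditional expectation of $\|\Delta_t\|^2$. This expectation can be computed in polynomial time from the means and variances of the remaining choices. The invariant then holds in round $t$.

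Factor each $A^k=L^kR^k$. Let $R$ consist of the rows of all the matrices $R^k/\sqrt K$, together with the rows of the identity. Set

$$L_t=\big(L_t^1/\sqrt K,\ \dots,\ L_t^K/\sqrt K,\ \Delta_t\big).$$

Then $L_tR=G_t$, and the cost is $(a+1,b+1)$. Since $\Delta_t$ is supported on $\{1,\dots,t\}$, the row $e_t$ of the identity can be appended in round $t$. ∎

**Finishing the proof of Theorem 1.1.** Theorem 3.5 and Lemma 3.6 give an online factorization of cost $(O(\log T),O(\log T))$. Lemma 2.2 turns it into the required mechanism. For branching streams, apply Lemma 2.2 directly to Theorem 3.5. This gives the number of noise samples and the $\varepsilon$-DP version. The running time is proved in Appendix A. ∎

**Momentum.** Suppose a momentum vector with parameter $\beta\in[0,1)$ is forked and averaged together with the model. The workload is then

$$(I-P)^{-1}(I-\beta P)^{-1}=\frac{(I-P)^{-1}-\beta(I-\beta P)^{-1}}{1-\beta}.$$

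Two copies of our mechanism release it with variance $O\big(\log^2(T)/((1-\beta)^2\rho)\big)$.

## 4 Comparison with mechanisms for counting

**Lower bounds.** Counting is a branching stream, so its lower bounds apply. Harrison and Leeman (2026, Theorem 1) prove the following. Let $\varepsilon\le1$, $\delta\le1/4$ and $\eta=\max\{\varepsilon,\delta\}$, with $T\eta$ at least a universal constant. Put $\lambda=\ln(T\eta)$ and $U=1+\min\{\lambda,\ln(\eta/\delta)\}$. Then every $(\varepsilon,\delta)$-DP counter has mean squared error $\Omega(\lambda^2U/\eta^2)$ on some binary stream.

By Pinsker's inequality, $\rho$-zCDP implies $(0,\sqrt{\rho/2})$-DP. For large $T$, Theorem 1.1 is therefore optimal up to a constant when $1/T\le\rho\le1/8$, and when $T^{-1/2}\le\varepsilon\le1$.

**The square-root factorization.** Let $r_i=\binom{2i}{i}4^{-i}$, and let $H$ be the lower triangular matrix with $H_{ij}=r_{i-j}$. Since $\sum_ir_iz^i=(1-z)^{-1/2}$, the matrix $H^2$ is the prefix-sum matrix. The sequence $r_i$ is decreasing, and $r_i\le1/\sqrt{\pi i}$ for $i\ge1$. Hence

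$$\sum_{i<w}r_i\le2\sqrt w,\qquad \kappa:=\sum_{i<T}r_i^2\le\frac{\ln T}{\pi}+2.$$

**Proof of Theorem 1.2(a).** By Lemmas 3.6 and 2.2, it suffices to factor a known forest with both costs at most $(1+o(1))\ln(T)/\pi$. Let $B=(\ln T)^{1/4}$, and assume $T$ is large.

Decompose the forest into heavy paths, by joining each non-leaf vertex to a child with the largest subtree. Let $w(v)$ be 1 plus the total size of the subtrees of the other children of $v$. For a heavy path $Q$, let $W=\sum_{v\in Q}w(v)\le T$. We make two kinds of measurements on $Q$.

*First kind.* Call $v\in Q$ *big* if $w(v)\ge W/B$. There are at most $B$ big vertices. Cut $Q$ after each of them, and measure $B$ times the sum of each piece. This adds $B^2$ to each squared column norm. The prefix of $Q$ ending at a big vertex is recovered with coefficients of squared norm at most $B\cdot B^{-2}=1/B$.

*Second kind.* Partition $\{1,\dots,W\}$ into consecutive intervals $I(v)$ of length $w(v)$, in path order. Let $\tilde x$ hold $x_v$ at the first position of $I(v)$ and zero elsewhere. Measure $H\tilde x$, which adds at most $\kappa$ to each squared column norm.

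Every row of $H$ indexed by $I(v)$ recovers the prefix ending at $v$ from these measurements. So does the average of these rows. Write $w=w(v)$. The entries of the average that lie in $I(v)$, or in the $w$ positions before it, are at most $2/\sqrt w$ each. The entry at distance $i>w$ before $I(v)$ is at most $r_i$. The average therefore has squared norm at most $8+\frac1\pi\ln(W/w)$. If $v$ is not big, this is at most

$$\Big(\frac1\pi+\frac{8}{\ln B}\Big)\ln\frac Ww.$$

*Combining the paths.* The path from a root to $t$ consists of prefixes of $m\le1+\log T$ heavy paths. Let these paths have totals $W_1,\dots,W_m$, and let the prefixes end at $v_1,\dots,v_m$. Since $W_{i+1}\le w(v_i)$, we have $\sum_i\ln(W_i/w(v_i))\le\ln T$.

Use the first kind of measurement when $v_i$ is big, and the second kind otherwise. Different heavy paths use different rows of $R$, and all rows used involve only ancestors of $t$. The cost is

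$$a=\Big(\frac1\pi+\frac8{\ln B}\Big)\ln T+\frac{1+\log T}{B},\qquad b=\kappa+B^2.$$

Both are $(1+o(1))\ln(T)/\pi$. ∎

**Proof of Theorem 1.2(b).** Let $\Gamma=G+G^\top-I$. Multiplying by $I-P$ on the left and by its transpose on the right shows that

$$\Gamma=G(I-PP^\top)G^\top\succeq0.$$

The matrix $\Gamma$ has unit diagonal, and $\Gamma_{tj}=G_{tj}$ for $j\le t$. Its leading $t\times t$ block is known in round $t$. By extending a Cholesky decomposition, we obtain in round $t$ a unit vector $u_t\in\mathbb R^T$ with $\langle u_t,u_j\rangle=G_{tj}$ for all $j\le t$.

We now use the standard factorization of an entrywise product. In round $s$, measure the vector $m_s=\sum_{j\le s}r_{s-j}x_ju_j$. Then

$$\sum_{s\le t}r_{t-s}\langle u_t,m_s\rangle=\sum_{j\le t}(H^2)_{tj}\,G_{tj}\,x_j=y_t.$$

This is an online factorization of cost $(\kappa,\kappa)$, and Lemma 2.2 applies. ∎

**The role of nonexpansiveness.** It is not enough to assume that each input has bounded influence on each output. Index the steps by pairs $(i,J)$ with $0\le i\le k$ and $J\subseteq\{1,\dots,k\}$. Let $y_{0,J}=x_{0,J}$ and

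$$y_{i,J}=x_{i,J}+y_{i-1,J}+\mathbf 1[i\in J]\,y_{i-1,J\setminus\{i\}}.$$

Here $T=(k+1)2^k$, the row sums of $P$ are at most 2, and $G$ is a 0/1 matrix. However, $G$ contains the $k$th Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, whose trace norm is $5^{k/2}$. A factorization of cost $(a,b)$ bounds this trace norm by $2^k\sqrt{ab}$. Hence $ab\ge(5/4)^k=T^{\Omega(1)}$, even offline.

## 5 Conclusion and discussion

The optimal variance of continual counting extends to every nonexpansive linear recurrence, and attaining it requires no knowledge of future forks or averages. For branching streams, the mechanism keeps the sparse form of the binary mechanism: each output adds $O(\log T)$ noisy sums, and each input appears in $O(\log T)$ of them.

We leave open whether the constant $1/\pi^2$ of Theorem 1.2 can be attained online for all branching streams. By Lemma 3.6, this would settle all nonexpansive recurrences. It would also be useful to handle averaging without maintaining polynomially many forests, and to determine its cost under pure differential privacy.

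## A Running time for branching streams

For each vertex $v$, store $y_v$, $d(v)$, $\ell(v)$, $\Phi(v)$, the top of $C(v)$, and the current measurement of $\sigma(v)$. Keep the vertices directly below $v$ in a heap keyed by $\Phi$. The sum of a segment is a difference of two stored values of $y$, or a single value if the segment starts at the root.

In Proposition 3.1, a vertex above $t$ contributes its segment exactly when the top changes at the next step of the descent. An output therefore takes $O(\log T)$ time.

A lift at $u$ takes $O(|C(u)|)$ time, including the recomputation of all data inside $C(u)$. Summed over all lifts, this is $O(\sum_v\ell(v))=O(T\log T)$.

After an insertion or a lift, we update the $O(\log T)$ vertices above the change, and their heaps, in $O(\log^2T)$ time. Only these vertices and those of $X$ can become the upper end of a new violation of balance, so we put them on a work list. A violating $g$ holds more than half of the weight of $C(u)$, so a listed vertex $u$ can be tested by following 8 heap maxima. There are $O(T)$ insertions and lifts by Lemma 3.4, so the total time is $O(T\log^2T)$.

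## B Online house numbering

In the house numbering problem, $T$ elements are inserted at arbitrary positions of a list and must carry integer labels that increase along it. The goal is to minimize the largest number of times that any one element is relabeled. Devanny et al. (2017) introduced the problem and obtained $O(\log^2T)$ relabelings per element with $O(\log T)$-bit labels.

**Corollary B.1.** *There is a deterministic algorithm with $O(\log T)$-bit labels that relabels each element at most $96\log T$ times.*

*Proof.* View the list as a path rooted at its first element. A search tree on this path is a binary search tree, and it is always thin. Insert each new element as a leaf of the binary search tree, and run the loop of Algorithm 1. Lemma 3.3 still applies, because its proof uses only that the new vertex is a leaf of $S$ with $\ell=0$.

Label a vertex by the sequence of left (0) and right (1) turns leading to it, followed by a 1 and padded with zeros to $\lfloor96\log T\rfloor+1$ bits. These labels increase along the list. The label of $v$ changes only during a lift that increments $\ell(v)$. ∎

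This is optimal up to a constant factor, since labels of $O(\log T)$ bits force $\Omega(\log T)$ relabelings per element even on average (Dietz et al., 2004; Babka et al., 2012).
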